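# The smoothed bootstrap: can it improve every linear functional?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The standard bootstrap is compared with the unshrunk smoothed bootstrap, based on a non-random kernel, for all linear functionals simultaneously and at a fixed sample size. If the population is not confined to a hyperplane and has a finite mean, then every kernel increases the mean square error for some functional. Without a mean, uniform improvement is possible. For a standard Cauchy sample of size $n$, in any dimension, Cauchy smoothing with bandwidth $h$ improves every non-constant square-integrable linear functional if and only if $h\le 1/n$. The question is settled for all pairs of spherically symmetric stable populations and kernels. For positive continuous densities with a spherical power-law tail, subject to a remainder condition, a uniformly improving kernel is shown to exist precisely when the mean does not.

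*Some key words and phrases:* Cauchy distribution; infinite mean; kernel; positive-definite function; smoothed bootstrap; stable distribution.

## 1. INTRODUCTION

### 1.1 One functional at a time

Let $X_1,\dots,X_n$ be independent copies of an $r$-vector $X$ with distribution $F$. The smoothed bootstrap of Efron (1979) estimates a functional of $F$ by its value at a smoothed version of the empirical distribution. For a linear functional $A(F)=\int a\,dF$, Silverman & Young (1987) showed that slight smoothing is beneficial if
$$\operatorname{cov}\{a(X),D_Va(X)\}<0, \tag{1.1}$$
where $D_V=\sum V_{ij}\,\partial^2/\partial x_i\partial x_j$ and $V$ is the variance matrix of the kernel. Their examples show that, for a single population, the verdict can change unexpectedly from one functional to another.

Later comparisons also fix the functional. Young (1988) chose the bandwidth empirically for the correlation coefficient. Hall, DiCiccio & Romano (1989) identified problems in which smoothing improves the rate of convergence. Fernholz (1997) and Kozek & Jersky (2013) obtained variance reductions from irregularities of the influence function. Results uniform over classes of functionals, such as those of Giné & Nickl (2008), concern first-order equivalence of the two estimates.

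We ask whether there are populations for which the verdict does not depend on the functional, so that one kernel and one bandwidth improve them all. We have not found this question in the literature.

Silverman and Young's shrunk smoother provides a trivial instance. Given a normal kernel and the true mean and variance of a normal population, it leaves that population invariant, and Jensen's inequality applies. Unshrunk smoothing by a probability kernel uses no knowledge of location and leaves no population invariant, so some bias always has to be paid for. Section 2 shows that this cannot be done for all functionals if the population has a mean. Sections 3 and 4 show that the restriction is sharp.

### 1.2 All functionals at once

By a *kernel* we mean a non-random finite signed measure $K$ on $\mathbb R^r$ with total mass one, other than the point mass $\delta_0$. The bandwidth is absorbed in $K$, which may depend on $n$ and $F$. Higher-order kernels are included. Write $Ka(x)=\int a(x+z)K(dz)$. The standard and smoothed estimates of $A(F)$ are $n^{-1}\sum a(X_i)$ and $n^{-1}\sum Ka(X_i)$. Moments are taken under $F$ unless otherwise indicated, and we abbreviate $a(X)$ to $a$.

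Say that $K$ *reduces variance* if $\operatorname{var}(Ka)\le\operatorname{var}(a)$ for all bounded measurable $a$. Say that $K$ *dominates* at sample size $n$ if it never increases the mean square error, that is, if for all such $a$
$$\operatorname{var}(Ka)+n\{E(Ka-a)\}^2\le\operatorname{var}(a). \tag{1.2}$$

If $K$ is a probability measure, (1.2) gives $E(Ka)^2\le2Ea^2$. By monotone convergence $K$ then acts on $L^2(F)$ with norm at most $\sqrt2$, and (1.2) holds throughout $L^2(F)$. We say that $K$ dominates *strictly* if the inequality is strict for every non-constant $a\in L^2(F)$.

Variance reduction and domination need only be checked for trigonometric polynomials, since these are dense in $L^2(F+F*|K|)$. Complex $a$ may be admitted by adding the inequalities for the real and imaginary parts. For $a(x)=\sum c_je^{i\xi_j\cdot x}$ and a function $H(\xi,\eta)$, put
$$H[a]=\sum_{j,l}c_j\bar c_lH(\xi_j,\xi_l).$$
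Write $H\succeq0$ if this is always non-negative. By Schur's theorem the property is preserved by pointwise products. If $\varphi$ and $k$ are the characteristic functions of $F$ and $K$, then $\operatorname{var}(a)-\operatorname{var}(Ka)=D[a]$, where
$$D(\xi,\eta)=\{1-k(\xi)\overline{k(\eta)}\}\,\Sigma(\xi,\eta),\qquad \Sigma(\xi,\eta)=\varphi(\xi-\eta)-\varphi(\xi)\overline{\varphi(\eta)}. \tag{1.3}$$
The letters $c$ and $C$ denote positive constants, which may change between occurrences and never depend on $a$.

## 2. NECESSARY CONDITIONS

The first theorem needs no smoothness or symmetry.

**THEOREM 1.** *Suppose that $F$ is not concentrated on a hyperplane.*

(a) *If $K$ reduces variance, then $\int|z|\,|K|(dz)=\infty$ and $E|X|^2=\infty$.*

(b) *If $K$ dominates at some sample size, then $E|X|=\infty$.*

*Proof.* Project onto a line on which the image of $K$ is not $\delta_0$. The hypotheses are inherited by the projections, so we may take $r=1$. Put $v=1-|\varphi|^2$ and $\kappa=1-|k|^2$. Since $D\succeq0$ and $D(\eta,\eta)\le1$, the Cauchy–Schwarz inequality gives
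$$|1-k(\xi)\overline{k(\eta)}|^2\,|\Sigma(\xi,\eta)|^2\le\kappa(\xi)v(\xi). \tag{2.1}$$

Let $\ell\in(0,\infty]$ be the first positive zero of $v$. We claim that $k\ne1$ throughout $(0,\ell)$. By (2.1), if $k(\xi)=1$ and $\Sigma(\xi,\eta)\neq0$ then $k(\eta)=1$. Since $\Sigma(\xi,\xi)=v(\xi)>0$ on $(0,\ell)$, the set $\{k=1\}$ is both open and closed in that interval. If it is not empty, it is therefore the whole interval. When $\ell=\infty$ this gives $k\equiv1$. When $\ell<\infty$, the variable $e^{i\ell X}$ is constant, so $|\Sigma(\xi,\xi+j\ell)|=v(\xi)$ for all integers $j$, and again $k\equiv1$. As $K\neq\delta_0$, the claim follows.

Write $m=|\varphi|$. Choose $0<u_0<u_1<\ell/2$ such that $m\ge\frac12$ on $[0,2u_1]$ and $m(u_0)>m(u_1)$. Let $\xi>0$ be small and put $\varepsilon=\{\kappa(\xi)v(\xi)\}^{1/2}$. Since $|1-k|$ is bounded away from zero on $[u_0,2u_1]$, applying (2.1) to the pairs $(-\xi,u)$ and $(\xi,u+\xi)$ gives, uniformly in $u\in[u_0,u_1]$,
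$$|m(u+\xi)-m(\xi)m(u)|\le C\varepsilon,\qquad |m(u)-m(\xi)m(u+\xi)|\le C\varepsilon .$$
Adding and subtracting the expressions inside the moduli yields
$$v(\xi)\le C\varepsilon,\qquad |m(u+\xi)-m(u)|\le C\varepsilon.$$
Sum the second inequality over $u=u_0+j\xi$ for $0\le j<\lfloor(u_1-u_0)/\xi\rfloor$. Because $m(u_0)>m(u_1)$, the result is $\xi\le C\varepsilon$. Thus, for all small $\xi>0$,
$$v(\xi)\le C\kappa(\xi),\qquad \xi^2\le C\kappa(\xi)v(\xi). \tag{2.2}$$

It follows that $\kappa(\xi)\ge c\xi$, and that $v(\xi)/\xi^2\to\infty$ as $\xi\to0$. A finite first absolute moment of $K$ would make the even function $\kappa$ differentiable, so that $\kappa(\xi)=o(\xi)$. A finite variance of $F$ would give $v(\xi)=O(\xi^2)$. This proves (a).

For (b), take $a(x)=e^{i\xi x}$ in (1.2) to obtain $n|1-k|^2|\varphi|^2\le\kappa v$. Since $0<\kappa\le2|1-k|$ for small $\xi>0$, we have
$$\kappa(\xi)\le Cv(\xi). \tag{2.3}$$
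Together with (2.2), this gives $v(\xi)\ge c\xi$, which is impossible if $E|X|<\infty$. ∎

In particular, no kernel of finite variance dominates for any such population.

A simple example shows that domination can occur. Suppose that $F\ne\delta_0$ and $F*F\le2F$ as measures. Let $Ea=0$ and $b=Ea(X_1+X_2)$. Projecting $a(X_1+X_2)$ onto sums of functions of one observation gives
$$2\operatorname{var}(Fa)+b^2\le E\{a(X_1+X_2)^2\}\le2\operatorname{var}(a).$$
For $K=(1-\varepsilon)\delta_0+\varepsilon F$, convexity gives $\operatorname{var}(Ka)\le\operatorname{var}(a)-\frac12\varepsilon b^2$, while the bias is $\varepsilon b$. Hence $K$ dominates if $0<\varepsilon\le1/(2n)$. Theorem 1 therefore extends the theorem of Carlen, Jauslin, Lieb & Loss (2021) that a density satisfying $f*f\le2f$ has no mean.

## 3. STABLE POPULATIONS

### 3.1 An integrated criterion

A criterion like (1.1), if it holds for all $a$, can be integrated to give finite-sample results. Let $K_t$ be symmetric probability kernels with characteristic functions $e^{-t\chi(\xi)}$, for $t>0$. Let $L$ be the operator that multiplies $e^{i\xi\cdot x}$ by $-\chi(\xi)$.

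**LEMMA 1.** *Suppose that, for all real trigonometric polynomials $a$,*
$$-2\operatorname{cov}(a,La)\ge\sigma(ELa)^2+R(a), \tag{3.1}$$
*where $\sigma\ge0$ and $R$ is a continuous non-negative quadratic form on $L^2(F)$. Then every $K_t$ reduces variance, and $K_t$ dominates when $nt\le\sigma$. The domination is strict if $R$ vanishes only on constants.*

*Proof.* The derivatives of $\operatorname{var}(K_sa)$ and $EK_sa$ with respect to $s$ are $2\operatorname{cov}(K_sa,LK_sa)$ and $ELK_sa$. Apply (3.1) to $K_sa$, integrate, and use the Cauchy–Schwarz inequality to obtain
$$\operatorname{var}(K_ta)+\frac\sigma t\{E(K_ta-a)\}^2+\int_0^tR(K_sa)\,ds\le\operatorname{var}(a). \tag{3.2}$$
This proves the first two assertions. If $nt\le\sigma$, the operators $K_s$ with $s\le t$ are uniformly bounded on $L^2(F)$. By approximation, (3.2) holds on $L^2(F)$, and $K_sa\to a$ in that space as $s\to0$. The integral is thus positive whenever $R(a)>0$. ∎

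### 3.2 Stable kernels

**THEOREM 2.** *In any dimension, let $\varphi(\xi)=\exp(-|\xi|^\gamma)$ and $k(\xi)=\exp(-|h\xi|^\alpha)$, where $\alpha,\gamma\in(0,2]$ and $h>0$.*

(a) *$K$ reduces variance if and only if $\alpha\le\min(\gamma,2-\gamma)$.*

(b) *$K$ dominates at sample size $n$ if and only if*
$$\alpha=\gamma\le1\quad\text{and}\quad nh^\gamma\le1.$$
*The domination is then strict.*

Both moment thresholds for $F$ in Theorem 1 are therefore sharp, as is the threshold for $K$.

We need some notation for the proof. Let $S_t$ have characteristic function $\exp(-t|\xi|^\gamma)$ and density $p_t$, and write $S=S_1$ and $p=p_1$. A subscript $S$ indicates moments under $S$. Let $L_\alpha$ correspond to $\chi(\xi)=|\xi|^\alpha$, and define
$$T_\alpha=|\xi|^\alpha+|\eta|^\alpha,\qquad B_\beta=|\xi|^\beta+|\eta|^\beta-|\xi-\eta|^\beta .$$

For $0<\beta<2$, let $\nu_\beta(x)$ be the multiple of $|x|^{-r-\beta}$ for which $|\xi|^\beta=\int(1-\cos\xi\cdot x)\nu_\beta(x)\,dx$. Then
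$$B_\beta[u]=\int|u(x)-u(0)|^2\nu_\beta(x)\,dx,\qquad B_2[u]=2|\nabla u(0)|^2. \tag{3.3}$$
This is the classical proof that the fractional Brownian covariance satisfies $B_\beta\succeq0$; see Fontes (2026) for another recent use of its connection with stable generators.

Under $S$ we have $\Sigma=\varphi(\xi)\varphi(\eta)(e^{B_\gamma}-1)$. Hence, for a real trigonometric polynomial $a$ and $u=Sa$,
$$-2\operatorname{cov}_S(a,L_\alpha a)=\Big\{T_\alpha B_\gamma\sum_{j\ge0}\frac{B_\gamma^{\,j}}{(j+1)!}\Big\}[u]. \tag{3.4}$$
For $\gamma\le1$, define
$$w(x)=(1+|x|)^{-2\delta},\qquad \delta=\begin{cases}\gamma/2&(\gamma<1),\\ 1&(\gamma=1).\end{cases} \tag{3.5}$$
The next two lemmas are proved in Section 3.3.

**LEMMA 2.** *If $\gamma\le1$, then (3.1) holds for $F=S$ and $L=L_\gamma$, with $\sigma=1$ and*
$$R(a)=c\,E_S\{w\,(Sa-E_Sa)^2\}.$$
*This form is continuous on $L^2(S)$ and vanishes only on constants.*

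**LEMMA 3.** *If $0<\alpha\le\min(\gamma,2-\gamma)$, then $T_\alpha B_\gamma\succeq0$.*

*Proof of Theorem 2.* Sufficiency in (a) follows from Lemma 3, (3.4) and Lemma 1 with $\sigma=0$ and $R=0$. Sufficiency and strictness in (b) follow from Lemmas 1 and 2 with $t=h^\gamma$.

For necessity, project onto a coordinate. Near zero, $v$ and $\kappa$ have exact orders $\xi^\gamma$ and $\xi^\alpha$. Thus (2.2) requires $\alpha\le\gamma$ and $\alpha+\gamma\le2$. Under domination, (2.3) also requires $\alpha\ge\gamma$.

It remains to show that domination forces $nt\le1$, where $\alpha=\gamma\le1$ and $t=h^\gamma$. Take
$$a(x)=\sum_{j=1}^m\xi_j^{-\gamma}\cos(\xi_jx),\qquad \xi_j=\varepsilon^j,$$
and let $\varepsilon\to0$ with $m$ fixed. The bias tends to $-mt$. As $\xi\to0$ and $\eta/\xi\to0$ through positive values,
$$\operatorname{cov}(\cos\xi X,\cos\eta X)=\varphi(\xi)\{1-\varphi(\eta)\}+O(\eta^2\xi^{\gamma-2})\sim\eta^\gamma,$$
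while $1-k(\xi)k(\eta)\sim t\xi^\gamma$. Each off-diagonal term of $\operatorname{var}(a)-\operatorname{var}(Ka)$ therefore tends to $t$. Since $\operatorname{var}(\cos\xi X)\sim(2-2^{\gamma-1})\xi^\gamma$, each diagonal term tends to $(4-2^\gamma)t$. So (1.2) implies
$$nm^2t^2\le m(m-1)t+m(4-2^\gamma)t.$$
Letting $m\to\infty$ gives $nt\le1$. ∎

### 3.3 Some technical details

We first collect some facts about $p_t$ for $\gamma\le1$. We have $p_t(x)=t^{-r/\gamma}p(t^{-1/\gamma}x)$, where $p$ is positive, bounded and continuous. For $0<\beta<2$, the density with characteristic function $\exp(-|\xi|^\beta)$ is asymptotic to $\nu_\beta$ at infinity (Blumenthal & Getoor, 1960).

Let $q_s$ be the density with characteristic function $\exp(-s|\xi|^{2\gamma})$. By scaling, $q_s(x)\le Cs|x|^{-r-2\gamma}$. The Laplace transform of the positive stable law of index $\frac12$ gives
$$t^{-1}p_t(x)=(4\pi)^{-1/2}\int_0^\infty q_s(x)s^{-3/2}e^{-t^2/(4s)}\,ds .$$
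Hence $p_t/t$ increases as $t\downarrow0$, and by scaling its limit is $\nu_\gamma$. Using also $1-e^{-1/(4s)}\le\min(1,s^{-1})$, we obtain
$$p_2\le2p,\qquad p_t\le t\nu_\gamma,\qquad p(x)=\nu_\gamma(x)\{1+O(|x|^{-\gamma})\}\quad(|x|\to\infty). \tag{3.6}$$

*Proof of Lemma 2.* The key is the identity
$$T_\gamma B_\gamma=|\xi|^\gamma|\eta|^\gamma+\tfrac12B_\gamma^{\,2}+\tfrac12B_{2\gamma}. \tag{3.7}$$
It follows from $y(y-z)=\frac12(y-z)^2+\frac12(y^2-z^2)$ with $y=T_\gamma$ and $z=|\xi-\eta|^\gamma$. Because $2\gamma\le2$, all three terms on the right are $\succeq0$. Substituting in (3.4) and discarding non-negative terms gives
$$-2\operatorname{cov}_S(a,L_\gamma a)\ge(E_SL_\gamma a)^2+\tfrac12B_{2\gamma}[u]+\tfrac14(B_{2\gamma}B_\gamma)[u].$$
Since $u(0)=E_Sa$, we must bound $\int\{u-u(0)\}^2wp$ by a multiple of the last two terms. For $\gamma<1$ this follows from (3.3), because $wp\le C\nu_{2\gamma}$.

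For $\gamma=1$ we have $B_2=2\xi\cdot\eta$, and the two terms equal
$$|\nabla u(0)|^2+\tfrac12\int|\nabla u(x)-\nabla u(0)|^2\nu_1(x)\,dx .$$
Now
$$\frac{|u(x)-u(0)-x\cdot\nabla u(0)|}{|x|}\le\int_0^1|\nabla u(sx)-\nabla u(0)|\,ds .$$
The $L^2(\nu_1)$ norm of the integrand is $s^{1/2}$ times its value at $s=1$. By Minkowski's inequality, the norm of the left side is at most that of $\nabla u-\nabla u(0)$. The required bound follows, since $wp\le C|x|^{-2}\nu_1$ and $\int|x|^2wp<\infty$.

The form $R$ is continuous because $E_S(Sa)^2\le\int a^2p_2\le2E_Sa^2$. Suppose finally that $a\in L^2(S)$ and $R(a)=0$, so that $Sa$ is constant almost everywhere. Let $g$ have a smooth Fourier transform with compact support excluding the origin. Then $g=p*g_1$ for some $g_1$ of the same kind, and
$$\int ag=\int(Sa)g_1=0.$$
Here Fubini's theorem applies because $p*|g_1|\le Cp$. The Fourier transform of the tempered distribution $a$ is thus supported at the origin, and $a$ is a polynomial. The only polynomials in $L^2(S)$ are constants. ∎

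*Proof of Lemma 3.* By continuity we may assume $\alpha<\gamma$. We may also assume $\xi,\eta\ne0$, since $B_\gamma$ otherwise vanishes. Put $y=|\xi|^2$, $z=|\eta|^2$, $H=\gamma/2$ and $\beta=\alpha/2$, so that $\beta<H$ and $\beta+H\le1$.

Non-positive powers of $y+z$ are mixtures of the functions $e^{-sy}e^{-sz}$, and so are $\succeq0$. Also
$$N_H:=y^H+z^H-(y+z)^H=c\int_0^\infty(1-e^{-sy})(1-e^{-sz})s^{-1-H}ds\succeq0, \tag{3.8}$$
and likewise $N_\beta\succeq0$. This is the covariance used by Lei & Nualart (2009) to decompose bifractional Brownian motion. The binomial series gives
$$B_\gamma=N_H+\sum_{j\ge1}b_j(2\xi\cdot\eta)^j(y+z)^{H-j},\qquad b_j>0 .$$
For $j\ge1$,
$$T_\alpha(y+z)^{H-j}=N_\beta\,(y+z)^{H-j}+(y+z)^{\beta+H-j}\succeq0 .$$
It therefore suffices to prove that $T_\alpha N_H\succeq0$.

Let $g(s)=e^{-Hs/2}\{1-\exp(-e^s)\}$ and $\psi(t)=\int g(s+t)g(s)\,ds$. By (3.8),
$$T_\alpha N_H=c\,(yz)^{(\beta+H)/2}\,\psi(t)\cosh(\beta t/2),\qquad t=\log(y/z).$$
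We show that $\psi(t)\cosh(\beta t/2)$ has a non-negative Fourier transform. For $|\operatorname{Re}\zeta|<H/2$ we have $\int e^{\zeta s}g(s)\,ds=-\Gamma(\zeta-H/2)$. Hence
$$\Psi(\zeta):=\int e^{\zeta t}\psi(t)\,dt=\Gamma(\zeta-\tfrac12H)\Gamma(-\zeta-\tfrac12H)=\Gamma(-\tfrac12H)^2\prod_{j\ge0}\Big(1-\frac{\zeta^2}{m_j^2}\Big)^{-1},$$
where $m_j=|j-H/2|$. The Fourier transform in question is even, and its value at $\tau>0$ is $\operatorname{Re}\Psi(\beta/2+i\tau)$. At this point the $j$th factor of the product has argument
$$\int_{m_j-\beta/2}^{m_j+\beta/2}\frac{\tau\,ds}{s^2+\tau^2}.$$
The intervals of integration lie in $(0,\infty)$ because $\beta<H$, and they do not overlap because $\beta\le1-H$. The arguments therefore sum to a number in $[0,\pi/2]$, and the real part is non-negative. ∎

## 4. MORE GENERAL POPULATIONS

Identity (3.7) is special to stable laws, but domination survives substantial changes to the population.

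**THEOREM 3.** *Let $F$ have a positive continuous density $f$ on $\mathbb R^r$. Suppose that $|x|^{r+\gamma}f(x)\to\omega\in(0,\infty)$ as $|x|\to\infty$, where $\gamma>0$.*

(a) *If $\gamma>1$, no kernel dominates at any sample size.*

(b) *If $\gamma\le1$ and $|x|^{r+\gamma}f(x)=\omega+O(|x|^{-\delta})$, with $\delta$ as in (3.5), then for every $n$ some symmetric probability kernel dominates strictly.*

(c) *If, in addition to the conditions of* (b), *$f$ is continuously differentiable and $\nabla\log f(x)=O(|x|^{-\delta})$, then this kernel can be taken to have a positive, infinitely differentiable density.*

*Proof.* Part (a) follows from Theorem 1. For (b), we compare $F$ with $S$ and smooth by jumps so long that the difference between their centres has little effect.

Rescale $X$ so that $f\sim\nu_\gamma$. By (3.6), $p_t/t\le\min(\nu_\gamma,Ct^{-1-r/\gamma})$, so $f\ge\frac34p_t/t$ everywhere for some large $t$. After a further rescaling by $t^{-1/\gamma}$, we have, with $\lambda=1/t$,
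$$f=\lambda(1+\rho)p,\qquad \rho\ge-\tfrac14,\qquad\rho^2\le Cw. \tag{4.1}$$
In particular, for bounded $g$,
$$\lambda\{\operatorname{var}_S(g)+(E_Sg-Eg)^2\}=\lambda E_S(g-Eg)^2\le\tfrac43\operatorname{var}(g). \tag{4.2}$$

Fix a real trigonometric polynomial $a$. For $t\ge0$ put $a_t=S_ta$, $d_t=a-a_t$ and $M(t)=E_Sa_t$, and define
$$U(t)=\operatorname{var}_S(a)-\operatorname{var}_S(a_t),\qquad W(t)=E_S[w\{a_t-M(t)\}^2].$$
Lemma 2, applied to $a_t$, gives
$$M'(t)^2\le U'(t),\qquad E_S[w\{a_{t+1}-M(t)\}^2]\le CU'(t).$$
Consequently
$$(E_Sd_t)^2\le tU(t),\qquad W(t)\le C\Big\{U'(t-1)+\int_{t-1}^tU'(s)\,ds\Big\}, \tag{4.3}$$
the second bound holding for $t\ge1$.

By (4.1),
$$\operatorname{cov}(a,d_t)=\operatorname{var}(d_t)+\lambda\operatorname{cov}_S(a_t,d_t)+\lambda E_S[\rho\{a_t-M(t)\}(d_t-Ed_t)].$$
Here $2\operatorname{cov}_S(a_t,d_t)=U(t)-\operatorname{var}_S(d_t)$. Using (4.2) and the Cauchy–Schwarz inequality, we find
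$$\begin{aligned}\operatorname{cov}(a,d_t)&\ge\tfrac13\operatorname{var}(d_t)+\tfrac12\lambda U(t)-C\{W(t)\operatorname{var}(d_t)\}^{1/2}\\&\ge\tfrac16\operatorname{var}(d_t)+\tfrac12\lambda U(t)-C_1W(t).\end{aligned} \tag{4.4}$$

Let a bar denote averaging over $t>1$ with density $\theta e^{-\theta(t-1)}$, where $0<\theta\le1$. Put $J=\int_0^\infty e^{-\theta s}U'(s)\,ds$. Fubini's theorem and (4.3) give
$$\bar U\ge J,\qquad \bar W\le C\theta(1+e^\theta)J\le C_2\theta\bar U,$$
where $C_2$ does not depend on $\theta$. Fix $\theta$ so that $C_1C_2\theta\le\lambda/4$. Let $G$ be the corresponding average of the distributions $S_t$, and put
$$g=Ga,\qquad d=a-g,\qquad Q=\operatorname{cov}(a,d).$$
Averaging (4.4) and using convexity of the variance, we obtain
$$Q\ge\tfrac16\operatorname{var}(d)+\tfrac14\lambda\bar U .$$
Thus each of $\operatorname{var}(d)$, $\bar U$ and $\bar W$ is at most $CQ$.

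By (4.3) and the Cauchy–Schwarz inequality, $(E_Sd)^2\le(1+\theta^{-1})\bar U$. Then (4.2) gives $(Ed)^2\le CQ$. Further,
$$E_S\{w(g-E_Sg)^2\}\le\bar W,\qquad (Eg-E_Sg)^2=\lambda^2[E_S\{\rho(g-E_Sg)\}]^2\le C\bar W .$$
Since $f\le Cp$ and $a=g+d$, the quantity $\Omega(a)=E\{w(a-Ea)^2\}$ is also at most $CQ$. We have proved that
$$-\operatorname{cov}(a,Ga-a)\ge c\,[\{E(Ga-a)\}^2+\Omega(a)]. \tag{4.5}$$
The form $\Omega$ is continuous on $L^2(F)$ and vanishes only on constants. Hence Lemma 1 applies, with some $\sigma>0$, to the compound Poisson generator $L=G-I$. The kernel $K_{\sigma/n}$ dominates strictly, proving (b).

Under the condition in (c), $|\nabla\log f|^2\le Cw$. Integration by parts gives
$$-\operatorname{cov}(a,\nabla^2a)=E|\nabla a|^2+E\{(a-Ea)\nabla a\cdot\nabla\log f\}\ge\tfrac12E|\nabla a|^2-C\Omega(a)$$
and
$$(E\nabla^2a)^2=\{E(\nabla a\cdot\nabla\log f)\}^2\le CE|\nabla a|^2 .$$
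Combined with (4.5), these show that for small $\varepsilon>0$ the generator $L=G-I+\varepsilon\nabla^2$ satisfies (3.1) with $\sigma>0$ and $R=c\Omega$. Its kernels have a non-degenerate normal convolution factor, which proves (c). ∎

For example, Student's $t$ distribution, in any dimension, admits a dominating kernel if and only if its degrees of freedom do not exceed one.

The kernel in (b) depends on $f$ only through $r$, $\gamma$, the scale and the constants in (4.1). Smoothing also commutes with translation. A single kernel therefore dominates over the infinite-dimensional class of densities satisfying (4.1) with given constants, and over all their translates.

## 5. NUMERICAL ILLUSTRATION

Let the population and kernel be univariate Cauchy, with scales $1$ and $h$. The ratio of smoothed to unsmoothed mean square error can then be found exactly for several functionals. For $a(x)=\cos x$ and $a(x)=(1+x^2)^{-1}$, direct integration gives respectively
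$$e^{-2h}+\frac{2n(1-e^{-h})^2}{e^2-1},\qquad \frac{4(1+h)^{-1}+2nh^2}{(2+h)^2}.$$

For $\operatorname{pr}(X>0)$ there is no bias. Write $X=\tan\Theta$, with $\Theta$ uniform on $(-\frac12\pi,\frac12\pi)$, and put $q=(1-h)/(1+h)$. The expansion $\arctan(X/h)=\Theta+\sum_{j\ge1}j^{-1}q^j\sin2j\Theta$ gives the ratio
$$\frac13+\frac4{\pi^2}\sum_{j\ge1}\frac{q^j}{j^2}.$$
Table 1 shows these ratios at the largest dominating bandwidth.

| $n$ | $E\cos X$ | $E(1+X^2)^{-1}$ | $\operatorname{pr}(X>0)$ |
|---|---|---|---|
| 5 | 0.722 | 0.771 | 0.671 |
| 14 | 0.888 | 0.903 | 0.827 |
| 50 | 0.967 | 0.971 | 0.931 |
| 100 | 0.983 | 0.985 | 0.960 |

Table 1: Ratios of smoothed to unsmoothed mean square error for Cauchy samples of size $n$, with a Cauchy kernel and $h=1/n$.

The gains are appreciable in small samples and diminish as $n$ increases. The critical bandwidth $n^{-1/\gamma}$ of Theorem 2 does not depend on the dimension, and it fails the condition $nh^r\to\infty$ for consistent density estimation. Silverman and Young gave an example in which one functional calls for an undersmoothed density estimate. For stable populations and kernels, severe undersmoothing is necessary if no functional is to be harmed.

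The results do not cover kernels chosen from the data or non-linear functionals, and Theorem 3 leaves open the case of general direction-dependent tails.
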